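\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=26mm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\setlist[enumerate]{label=\arabic*),itemsep=0pt}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\lbar}{\overline{\lambda}}
\DeclareMathOperator{\supp}{supp}

\title{The joint range of tail concordance measures}
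\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tail dependence is often reported through several numbers at once, such as the tail dependence coefficient (TDC), the maximal tail concordance measure (MTCM) and an average tail concordance measure (ATCM).
Koike, Kato and Hofert bounded the last two in the bivariate case in terms of the TDC and the maximal ATCM.
Their upper bounds are in general not attained, and they do not relate the MTCM to a given ATCM.
We determine the joint range of all four quantities.
In dimension $d$, we characterize the attainable values of the TDC, the MTCM and the maximal ATCM, and show that the compatible values of any ATCM form a union of $d$ intervals, whose endpoints we describe by linear programs.
For $d=2$, we give the extremal tail copulas explicitly and decide which endpoints are attained.
When $d$ is part of the input, testing membership in the joint range is NP-hard.
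In every dimension, we also find the exact range of an ATCM given the TDC, the best linear bound, and the greatest exchangeable tail copula with a given TDC.
\end{abstract}

\noindent\emph{Keywords:} Copula; exact region; spectral measure; tail copula; tail dependence coefficient; tail non-exchangeability\\
\emph{JEL codes:} C02, C40, C61.

\section{Introduction}\label{sec:intro}

Whether $d$ continuously distributed risks tend to be extreme together is a property of their copula $C$.
For the lower tail, the first-order information is carried by the \emph{tail copula}
\begin{align}\label{eq:tailcopula}
\Lambda(x)=\lim_{p\downarrow0}\frac{C(px)}{p},\quad x\in\IR_+^d=[0,\infty)^d;
\end{align}
see \citet{SS06} and \citet{JLN10}.
In risk management this function is usually reduced to a few numbers, the best known being the \emph{tail dependence coefficient} (TDC) $\lambda=\Lambda(1,\dots,1)$ of \citet{S60}.
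For $d=2$, \citet{KKH23} introduced two measures that also use off-diagonal values.
The \emph{maximal tail concordance measure} (MTCM) $\lambda^\ast$ is the maximum of $b\mapsto\Lambda(b,1/b)$, and the \emph{average tail concordance measure} (ATCM) $\lambda_\mu$ is a normalized integral of this function against an angular measure $\mu$.
Related measures were proposed by \citet{SSW24}.

The main theorem of \citet[Theorem~3.9]{KKH23} compares these quantities.
It identifies $\lambda$ as the smallest ATCM, gives a formula for the \emph{maximal ATCM} $\lbar=\sup_\mu\lambda_\mu$, and shows that
\begin{align}\label{eq:known}
\lambda\le\lambda^\ast\le\lbar,\qquad
\lambda\le\lambda_\mu\le1\wedge a(\mu)\lambda,\qquad
a(\mu)=\frac{\int\max(b,1/b)\rd\mu(b)}{\int\min(b,1/b)\rd\mu(b)}.
\end{align}
These inequalities do not say which values of $(\lambda,\lambda^\ast,\lbar,\lambda_\mu)$ occur together.
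For the uniform ATCM, for instance, $a(\mu)=\infty$.
The corresponding question for classical measures of concordance has a sizeable literature; see \citet{SPT17} and \citet{KLMS26}.

Several results are close to our question.
\citet{KHT26a} identified the MTCM with a path-based maximal TDC.
\citet{KHT26b} extended the MTCM to dimension $d$ and found the possible maximizers when $\lambda^\ast$ alone is prescribed.
For bivariate extreme value copulas with a given TDC, \citet{L18} obtained pointwise bounds and deduced bounds on Spearman's rho and Kendall's tau; pointwise bounds from extremal coefficients also appear in \citet[Section~5]{HRBS}.
\citet{YSC20} bounded extreme Value-at-Risk under extremal coefficient constraints.
They reduced one bound to a convex program and the other to a linear program, the latter being tied to the Tawn--Molchanov models of \citet{StS15}.
We use their principle of passing to discrete spectral measures.
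However, their constraints are linear and finite in number.
Prescribing $\lambda^\ast$ imposes infinitely many inequalities and an equality at an unknown point, and the resulting class of tail copulas need not even be connected.

In this paper, we determine the joint range of $(\lambda,\lambda^\ast,\lbar,\lambda_\mu)$ for every $\mu$.
The description is complete for $d=2$, and complete up to the attainment of interval endpoints for $d\ge3$.
Apart from zero, the attainable triples $(\lambda,\lambda^\ast,\lbar)$ are exactly those with
\begin{align*}
0<\lambda\le\lambda^\ast\le\lambda^{1/d}\,\lbar^{\,1-1/d}\quad\text{and}\quad\lbar\le1.
\end{align*}
Given such a triple, $\lambda_\mu$ ranges over a union of $d$ intervals, and the number $d$ cannot be reduced.
Table~\ref{tab} compares some bivariate consequences with~\eqref{eq:known}.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
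Measure & Given & Bounds of \citet{KKH23} & Exact range\\
\midrule
$\lambda^\ast$ & $\lambda,\lbar$ & $[\lambda,\ \lbar]$ & $[\lambda,\ (\lambda\lbar)^{1/2}]$\\[3pt]
$\lambda_\mu$ & $\lambda$ & $[\lambda,\ 1\wedge a(\mu)\lambda]$ & $[\lambda,\ \Phi_\mu(\lambda,1)]$, Theorem~\ref{thm:tdc}\\[3pt]
$\lambda_\mu$ & $\lambda,\lambda^\ast,\lbar$ & $[\lambda,\ \lbar\wedge a(\mu)\lambda]$ & $J_1\cup J_2$, Theorem~\ref{thm:biv}\\[3pt]
$\lambda_{\mathrm U}$ & $\lambda$ & $[\lambda,\ 1]$ & $[\lambda,\ \lambda+\frac\lambda2\log\frac{2-\lambda}{\lambda}]$\\[3pt]
$\lambda_{\mathrm U}$ & $\lambda^\ast$ & -- & $[(\lambda^\ast)^2(1-\log\lambda^\ast),\ \lambda^\ast(2-\lambda^\ast)]$\\
\bottomrule
\end{tabular}
\caption{Earlier bounds and exact ranges for non-zero bivariate tail copulas. Here $\lambda_{\mathrm U}$ is the uniform ATCM; see Example~\ref{ex:uniform}.}
\label{tab}
\end{table}

Section~\ref{sec:prelim} sets up the measures in dimension $d$.
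Section~\ref{sec:range} states the results and illustrates them, and Section~\ref{sec:conclusion} lists what remains open.
Three auxiliary constructions and all proofs are given in the appendices.

\section{Multivariate tail copulas and their concordance measures}\label{sec:prelim}

Fix $d\ge2$, and write $[d]=\{1,\dots,d\}$ and $\one=(1,\dots,1)$.
The smallest and largest coordinates of a vector $x$ are denoted by $\min x$ and $\max x$, and inequalities between vectors or functions are understood pointwise.
For $x,w\in\IR_+^d$, let
\begin{align*}
G(x)=(x_1\cdots x_d)^{1/d},\qquad M_w(x)=\min_{j\in[d]}w_jx_j,\qquad \cB=\{b\in(0,\infty)^d:G(b)=1\}.
\end{align*}
Let $\cL$ be the set of all limits~\eqref{eq:tailcopula}, and $\cM$ the set of Borel probability measures on $\cB$.

\begin{definition}[Tail concordance measures]
For $\Lambda\in\cL$ and $\mu\in\cM$, the TDC, the MTCM, the $\mu$-ATCM and the maximal ATCM are
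\begin{align*}
\lambda(\Lambda)=\Lambda(\one),\quad
\lambda^\ast(\Lambda)=\sup_{b\in\cB}\Lambda(b),\quad
\lambda_\mu(\Lambda)=\frac{\int\Lambda(b)\rd\mu(b)}{\int\min b\rd\mu(b)},\quad
\lbar(\Lambda)=\sup_{\mu\in\cM}\lambda_\mu(\Lambda).
\end{align*}
A point $b\in\cB$ with $\Lambda(b)=\lambda^\ast(\Lambda)$ is called a \emph{maximizer} of $\Lambda$.
\end{definition}

For $d=2$, we identify $(b,1/b)\in\cB$ with $b\in(0,\infty)$ and recover the measures of \citet{KKH23}.
For general $d$, the MTCM is that of \citet{KHT26b}.

It is convenient to embed $\cL$ in the convex cone $\cK$ of all functions
\begin{align}\label{eq:spectral}
\Lambda(x)=\int M_w(x)\rd H(w),\quad\text{where}\quad\alpha_j(\Lambda)=\int w_j\rd H(w)<\infty,\quad j\in[d],
\end{align}
and $H$ is a Borel measure on $(0,\infty)^d$.
The four measures extend to $\cK$ by the same formulas, and we put
\begin{align*}
g_\mu(w)=\lambda_\mu(M_w),\quad w\in\IR_+^d.
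\end{align*}
The following facts are standard in extreme value theory, apart from the formula for $\lbar$, which is due to \citet{KKH23} for $d=2$.

\begin{proposition}[Spectral representation]\label{prop:basic}
\hspace{2mm}
\begin{enumerate}
\item Every $\Lambda\in\cK$ is non-decreasing, concave and positively homogeneous, and satisfies $\Lambda(\one)\min x\le\Lambda(x)\le\Lambda(\one)\max x$. Moreover,
\begin{align*}
\alpha_j(\Lambda)=\sup_{x\in(0,\infty)^d}\frac{\Lambda(x)}{x_j}\quad\text{and}\quad\lbar(\Lambda)=\max_{j\in[d]}\alpha_j(\Lambda).
\end{align*}
\item $\cL=\{\Lambda\in\cK:\lbar(\Lambda)\le1\}$. Every $\Lambda\in\cL$ is $1$-Lipschitz for the $\ell^1$-norm and has a maximizer.
\item For $d=2$, every concave and positively homogeneous $\Lambda$ with $0\le\Lambda\le M_{\one}$ belongs to $\cL$.
\end{enumerate}
\end{proposition}

In particular, $\alpha_j$ does not depend on the choice of $H$, and it is linear and monotone in $\Lambda$.
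By homogeneity, $\lambda^\ast(\Lambda)\le m$ is equivalent to $\Lambda\le mG$.

\section{The joint range of the measures}\label{sec:range}

\subsection{Arbitrary dimension}

Call a triple $(l,m,s)$ \emph{admissible} if
\begin{align*}
0<l\le m\le s\le1\quad\text{and}\quad m^d\le ls^{d-1}.
\end{align*}
For such a triple, $k\in[d]$ and $\mu\in\cM$, define
\begin{align*}
\cF&=\{\Lambda\in\cL:\lambda(\Lambda)=l,\ \lambda^\ast(\Lambda)=m,\ \lbar(\Lambda)=s\},\\
D_k&=\{b\in\cB:\min b\ge m/s,\ b_k=\max b\ge m/l\},\\
\cF_k&=\{\Lambda\in\cF:\Lambda\text{ has a maximizer in }D_k\},\qquad J_k=\lambda_\mu(\cF_k).
\end{align*}

Two families of polytopes describe the endpoints of $J_k$.
For the first, fix $b\in\cB$ and set
\begin{align*}
w^i(b)=\left(1\vee\frac{b_i}{b_j}\right)_{j\in[d]},\quad i\in[d].
\end{align*}
With the coordinates relabeled so that $b_1\le\dots\le b_d$, let $V(b)$ consist of the at most $2^{d-1}$ points $x\in\cB$ with $x_{i+1}/x_i\in\{1,b_{i+1}/b_i\}$ for all $i<d$.
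Then put
\begin{align*}
P(b)=\{c\in\IR_+^d:c^\top\one=l,\ c^\top b=m,\ c^\top x\le m\text{ for all }x\in V(b)\}.
\end{align*}

For the second, let $X\subset\cB$ be finite and non-empty.
Associate with $w\in(0,\infty)^d$ the graph on $[d]$ that joins $i$ and $j$ whenever $w_ix_i=w_jx_j$ for some $x\in X$, and let $T(X)$ be the set of all $w\in\cB$ whose graph is connected.
This set contains $(1/x_j)_{j\in[d]}$ for each $x\in X$.
It is finite, since a spanning tree with edges labeled by points of $X$ determines $w$.
If $\mu$ has finite support, take $X=\supp\mu\cup\{\one,b\}$, and let $Q(b)$ be the set of all $h\in\IR_+^{T(X)}$ for which $\Lambda_h=\sum_{w\in T(X)}h_wM_w$ satisfies the linear constraints
\begin{align*}
\Lambda_h(\one)=l,\quad\Lambda_h(b)=m,\quad\sum_{w\in T(X)}h_ww\le s\one,\quad\Lambda_h(x)\le m\text{ for all }x\in T(T(X)).
\end{align*}

\begin{theorem}[Joint range of the four measures]\label{thm:main}
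Let $d\ge2$ and $\mu\in\cM$.
\begin{enumerate}
\item The range of $(\lambda,\lambda^\ast,\lbar)$ on $\cL$ consists of $(0,0,0)$, attained only by $\Lambda\equiv0$, and of the admissible triples.
\end{enumerate}
Now fix an admissible triple $(l,m,s)$.
\begin{enumerate}[start=2]
\item A point $b\in\cB$ is a maximizer of some $\Lambda\in\cF$ if and only if $\min b\ge m/s$ and $\max b\ge m/l$.
\item $\lambda_\mu(\cF)=J_1\cup\dots\cup J_d$, and each $J_k$ is a non-empty interval with
\begin{align}\label{eq:lower}
\inf J_k=\inf_{b\in D_k}\ \min_{c\in P(b)}\ \sum_{i=1}^dc_i\,g_\mu(w^i(b)).
\end{align}
\item If $\mu$ has finite support, then
\begin{align}\label{eq:upper}
\sup J_k=\sup_{b\in D_k}\ \max_{h\in Q(b)}\ \sum_{w}h_w\,g_\mu(w).
\end{align}
For general $\mu$, $\sup J_k$ is the limit of the right-hand side along any sequence of finitely supported measures in $\cM$ that converges weakly to $\mu$.
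\end{enumerate}
\end{theorem}

Part~1) replaces $\lambda^\ast\le\lbar$ by a bound that is strictly smaller whenever $\lambda<\lbar$.
It also yields the sharp inequality $\lambda^\ast\le\lambda^{1/d}$, which limits how far the TDC can understate the MTCM.
Part~2) refines the localization $\min b\ge m$ of \citet[Proposition~2]{KHT26b}: a gap between $\lambda$ and $\lambda^\ast$ forces every maximizer away from the diagonal by a definite amount.
In~\eqref{eq:lower}, the inner program has only $d$ variables, and its constraints do not involve $\mu$.

Unless $\mathrm P=\mathrm{NP}$, no description of the joint range can be checked in polynomial time in all dimensions.

\begin{proposition}[Hardness of membership]\label{prop:hard}
Given $d$, a finitely supported $\mu\in\cM$ with rational atoms and weights, and a rational point $(l,m,s,z)$, it is NP-hard to decide whether this point lies in the range of $(\lambda,\lambda^\ast,\lbar,\lambda_\mu)$ on $\cL$.
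The same holds for the pair $(\lambda^\ast,\lambda_\mu)$.
\end{proposition}

For the different problem of realizing a matrix of pairwise TDCs, NP-completeness was proved by \citet{JNS23}.

\subsection{The bivariate case}

Let $d=2$, so that $D_2=[m/s,l/m]$.
Exchanging the coordinates turns $J_2$ into $J_1$ and $\mu$ into its image under $b\mapsto1/b$, so it is enough to describe $J_2$.
If $l=s$, then $\cF=\{lM_{\one}\}$ and $J_1=J_2=\{l\}$.
We therefore assume $l<s$, which implies $m<s$.
Define
\begin{align*}
U_q(u,v)=\min\left\{su,\ sv,\ m\sqrt{uv},\ l\big((1-q)u+qv\big)\right\},\qquad\rho=\frac{m^2(s-l)}{l(s^2-m^2)}\in(0,1].
\end{align*}
For $m>l$ and $b\in[m/s,l/m]$, define also
\begin{align*}
L_b(u,v)=\min\left\{\frac{mu}{b},\ c_1u+c_2v,\ lv\right\},\qquad c_1=\frac{l-mb}{1-b^2},\quad c_2=\frac{b(m-lb)}{1-b^2}.
\end{align*}

\begin{theorem}[Exact bivariate region]\label{thm:biv}
Let $d=2$, $\mu\in\cM$, and let $(l,m,s)$ be admissible with $l<s$.
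\begin{enumerate}
\item The upper endpoint of $J_2$ is attained and equals $\max_{q\in[\rho,1]}\lambda_\mu(U_q)$.
\item If $m>l$, the lower endpoint of $J_2$ equals $\min_{b\in[m/s,\,l/m]}\lambda_\mu(L_b)$. It is attained if and only if some minimizing $b$ satisfies one of the conditions
\begin{align*}
\text{(i) }b=m/s;\qquad\text{(ii) }\mu((0,b))=0;\qquad\text{(iii) }b<l/m\text{ and }\mu((1,\infty))=0.
\end{align*}
\item If $m=l$, the lower endpoint of $J_2$ equals $l$. It is attained if and only if $\mu((0,1))=0$ or $\mu((1,\infty))=0$.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:main} and~\ref{thm:biv} thus decide, for every point of $\IR^4$, whether it equals $(\lambda,\lambda^\ast,\lbar,\lambda_\mu)$ for some bivariate tail copula.
Every valid inequality among these four measures is a consequence of them.

\subsection{Bounds that do not involve the MTCM}

We return to general $d$.
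When $\lambda^\ast$ is left free, the problem reduces to a single concave program with $d^2$ variables, whatever the support of $\mu$.
For $0<l\le s\le1$, let $\cA(l,s)$ be the set of non-negative $d\times d$ matrices $A=(a_{ij})$ with trace $l$, column sums at most $s$, and $a_{ii}\le a_{ij}$ for all $i,j$.
Writing $a_i$ for the $i$th row, put
\begin{align*}
\Phi_\mu(l,s)=\max_{A\in\cA(l,s)}\sum_{i=1}^dg_\mu(a_i).
\end{align*}
A function or measure is called \emph{exchangeable} if it is invariant under permutations of the coordinates.

\begin{theorem}[Sharp bounds in terms of the TDC]\label{thm:tdc}
Let $\mu\in\cM$ and $0<l\le s\le1$.
\begin{enumerate}
\item The range of $\lambda_\mu$ on $\{\Lambda\in\cL:\lambda=l,\ \lbar=s\}$ is $[l,\Phi_\mu(l,s)]$ if $s=l$ or if $\mu(\{b:b_j<\min_{i\ne j}b_i\})=0$ for some $j$, and it is $(l,\Phi_\mu(l,s)]$ otherwise.
Its range on $\{\Lambda\in\cL:\lambda=l\}$ is $[l,\Phi_\mu(l,1)]$.
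\item The best linear bound is given by
\begin{align*}
\sup_{\Lambda\in\cL\setminus\{0\}}\frac{\lambda_\mu(\Lambda)}{\lambda(\Lambda)}=a^\ast(\mu)=\frac{\max_{j\in[d]}\int b_j\rd\mu(b)}{\int\min b\rd\mu(b)}.
\end{align*}
\item Let $r=(ds-l)/(d-1)$. Among exchangeable tail copulas with $\lambda=l$ and $\lbar\le s$, there is a greatest one, namely
\begin{align*}
\Lambda^\circ(x)=\frac1d\sum_{i=1}^d\min(lx_i,\ r\min x),\quad\text{and}\quad
\lambda^\ast(\Lambda^\circ)=\max_{0\le i<d}\frac{(d-i)l+ir}{d}\left(\frac lr\right)^{i/d}.
\end{align*}
If $\mu$ is exchangeable, then $\Phi_\mu(l,s)=\lambda_\mu(\Lambda^\circ)=g_\mu(l,r,\dots,r)$.
\end{enumerate}
\end{theorem}

For $d=2$, the last statement of Part~1) can also be obtained from supporting lines of Pickands functions, in the manner of \citet{L18}.
The reduction to $d$ atoms parallels the convex program of \citet{YSC20}.
Part~2) moves the maximum in $a(\mu)$ outside the integral.
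For $d=2$, this lowers the constant whenever $a(\mu)$ is finite and $\mu$ charges both sides of the diagonal.
Part~3) gives a criterion for tail non-exchangeability: a bivariate tail copula with $\lambda^\ast>\sqrt{\lambda/(2-\lambda)}$ is not exchangeable, and no smaller threshold has this property.

\subsection{Illustrative examples}

\begin{example}[Uniform ATCM]\label{ex:uniform}
For $d=2$, the uniform ATCM of \citet{KKH23} is $\lambda_{\mathrm U}(\Lambda)=\int_0^1\{\Lambda(b,1/b)+\Lambda(1/b,b)\}\rd b$.
Its angular measure is exchangeable, and integration gives
\begin{align}\label{eq:unif}
\lambda_{\mathrm U}(M_w)=w_1\left(1+\tfrac12\log(w_2/w_1)\right),\quad0<w_1\le w_2.
\end{align}
Theorem~\ref{thm:tdc} therefore yields the sharp bound
\begin{align*}
\lambda_{\mathrm U}\le\lambda+\frac\lambda2\log\frac{2\lbar-\lambda}{\lambda}.
\end{align*}
For $\lambda=0.1$ this is below $0.248$, whereas~\eqref{eq:known} gives $1$.

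Next, let $\lambda^\ast(\Lambda)=m>0$, with maximizer $b$.
By monotonicity and homogeneity,
\begin{align*}
\min(mu/b,\ mbv)\le\Lambda(u,v)\le\min(u,\ v,\ m\sqrt{uv}),\quad\text{and}\quad m\le b\le1/m.
\end{align*}
For every such $b$, both bounds are tail copulas with MTCM $m$ and maximizer $b$, and so are their mixtures.
By~\eqref{eq:unif}, $\lambda_{\mathrm U}$ of the lower bound is smallest for $b=m$.
Hence the range of $\lambda_{\mathrm U}$ given $\lambda^\ast=m$ is $[m^2(1-\log m),\ m(2-m)]$.
\end{example}

\begin{example}[A two-point angular measure]
Let $d=2$, $\mu=(\delta_2+\delta_{1/2})/2$ and $l=0.35$, as in Table~1 of \citet{KKH23}.
Then $a(\mu)=4$, so~\eqref{eq:known} allows $\lambda_\mu\in[0.35,1]$.
Here $\Phi_\mu(l,s)=s\wedge(5l/2)$, and the exact range is $[0.35,0.875]$.
Suppose in addition that $m=0.476$ and $s=0.75$, the rounded values for the survival asymmetric Gumbel copula of that table.
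The optima in Theorem~\ref{thm:biv} are then at $q=\rho$ and $b=l/m$, and the range shrinks to $(0.499,0.670]$, to three decimals.
\end{example}

\begin{example}[A range with $d$ components]
Let $l<s$ and $m^d=ls^{d-1}$.
Then $D_k$ is the single point $b$ with $b_k=m/l$ and $b_j=m/s$ for $j\ne k$.
For $\Lambda\in\cF_k$, we have $\Lambda(b)=b_k\Lambda(\one)$, so $M_w(b)=b_k\min w$ for $H$-almost all $w$.
Hence $w_j\ge(s/l)\min w$ for $j\ne k$, and thus $w_k=\min w$.
Since $\alpha_j(\Lambda)\le s$, these inequalities are equalities almost everywhere, and $\Lambda(x)=\min(lx_k,\,s\min_{j\ne k}x_j)$.
Now take $\mu=\delta_x$, where $x\in\cB$ has distinct coordinates and $\max x/\min x\le s/l$.
Then $\lambda_\mu(\cF)$ consists of the $d$ distinct points $lx_k/\min x$, $k\in[d]$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

We replaced the comparison inequalities between the TDC, the MTCM and the ATCMs by a description of their joint range in every dimension.
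The description is explicit and includes the boundary for $d=2$, and it includes the boundary for all $d$ when the MTCM is left free.
For $d\ge3$, we have not determined which endpoints of the intervals $J_k$ are attained, and their upper endpoints are obtained only as limits when $\mu$ has infinite support.
Another open problem is the joint range of several ATCMs with different angular measures.

\begin{thebibliography}{99}\small

\bibitem[arXiv:2612.44673(2026)]{HRBS}
arXiv:2612.44673 (2026). H\"usler--Reiss meet Black--Scholes. Preprint.

\bibitem[Dudley(2002)]{D02}
Dudley, R.~M. (2002). \emph{Real Analysis and Probability}. Cambridge University Press.

\bibitem[Gudendorf and Segers(2010)]{GS10}
Gudendorf, G. and Segers, J. (2010). Extreme-value copulas. In \emph{Copula Theory and Its Applications}, 127--145. Springer.

\bibitem[Jan{\ss}en et~al.(2023)]{JNS23}
Jan{\ss}en, A., Neblung, S. and Stoev, S. (2023). Tail-dependence, exceedance sets, and metric embeddings. \emph{Extremes}, 26. arXiv:2212.01044.

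\bibitem[Joe et~al.(2010)]{JLN10}
Joe, H., Li, H. and Nikoloulopoulos, A.~K. (2010). Tail dependence functions and vine copulas. \emph{Journal of Multivariate Analysis}, 101, 252--270.

\bibitem[Karp(1972)]{K72}
Karp, R.~M. (1972). Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, 85--103. Plenum.

\bibitem[Koike et~al.(2023)]{KKH23}
Koike, T., Kato, S. and Hofert, M. (2023). Measuring non-exchangeable tail dependence using tail copulas. \emph{ASTIN Bulletin}, 53, 466--487. Numbering as in arXiv:2101.12262.

\bibitem[Koike et~al.(2026a)]{KHT26a}
Koike, T., Hofert, M. and Tsunekawa, H. (2026a). Tail copula representation of path-based maximal tail dependence. arXiv:2604.05985.

\bibitem[Koike et~al.(2026b)]{KHT26b}
Koike, T., Hofert, M. and Tsunekawa, H. (2026b). Measuring multivariate maximal tail dependence. arXiv:2605.25766.

\bibitem[Kokol Bukov\v{s}ek et~al.(2026)]{KLMS26}
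Kokol Bukov\v{s}ek, D., Lazi\'c, P., Moj\v{s}kerc, B. and Stopar, N. (2026). The exact region determined by Spearman's footrule, Gini's gamma and Kendall's tau. arXiv:2601.07993.

\bibitem[Lebedev(2018)]{L18}
Lebedev, A.~V. (2018). On the interrelation between dependence coefficients of extreme value copulas. arXiv:1812.03766.

\bibitem[Schmidt and Stadtm\"uller(2006)]{SS06}
Schmidt, R. and Stadtm\"uller, U. (2006). Non-parametric estimation of tail dependence. \emph{Scandinavian Journal of Statistics}, 33, 307--335.

\bibitem[Schreyer et~al.(2017)]{SPT17}
Schreyer, M., Paulin, R. and Trutschnig, W. (2017). On the exact region determined by Kendall's $\tau$ and Spearman's $\rho$. \emph{Journal of the Royal Statistical Society B}, 79, 613--633.

\bibitem[Siburg et~al.(2024)]{SSW24}
Siburg, K.~F., Strothmann, C. and Wei{\ss}, G. (2024). Comparing and quantifying tail dependence. \emph{Insurance: Mathematics and Economics}, 118, 95--103.

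\bibitem[Sibuya(1960)]{S60}
Sibuya, M. (1960). Bivariate extreme statistics, I. \emph{Annals of the Institute of Statistical Mathematics}, 11, 195--210.

\bibitem[Strokorb and Schlather(2015)]{StS15}
Strokorb, K. and Schlather, M. (2015). An exceptional max-stable process fully parameterized by its extremal coefficients. \emph{Bernoulli}, 21, 276--302.

\bibitem[Yuen et~al.(2020)]{YSC20}
Yuen, R., Stoev, S. and Cooley, D. (2020). Distributionally robust inference for extreme Value-at-Risk. \emph{Insurance: Mathematics and Economics}, 92, 70--89.

\end{thebibliography}

\appendix
\section*{Appendices}

\section{Three constructions of tail copulas}\label{sec:aux}

We use repeatedly that $G$ and $w\mapsto M_w(x)$ are non-decreasing, positively homogeneous and superadditive.
The first lemma provides minorants that keep two values of a tail copula.

\begin{lemma}[Two-point minorants]\label{lem:two}
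For $b\in\cB$ and $c\in\IR_+^d$, let $L_{b,c}=\sum_{i=1}^dc_iM_{w^i(b)}\in\cK$.
\begin{enumerate}
\item $L_{b,c}(\one)=c^\top\one$, $L_{b,c}(b)=c^\top b$, $\lbar(L_{b,c})=c^\top b/\min b$ and $\lambda^\ast(L_{b,c})=\max_{x\in V(b)}c^\top x$.
\item For every $\Lambda\in\cK$ there is $c\in\IR_+^d$ such that $L_{b,c}\le\Lambda$, with equality at $\one$ and at $b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume that $b_1\le\dots\le b_d$, and write $w_{ij}=1\vee(b_i/b_j)$.

1) We have $L_{b,c}(x)=c^\top\pi(x)$, where $\pi_i(x)=\min_jw_{ij}x_j$. Let
\begin{align*}
Y&=\{y\in(0,\infty)^d:y_i\le w_{ij}y_j\text{ for all }i,j\}\\
&=\{y\in(0,\infty)^d:1\le y_{i+1}/y_i\le b_{i+1}/b_i\text{ for all }i<d\}.
\end{align*}
Since $w_{ii}=1$, the map $\pi$ is the identity on $Y$, which contains $\one$, $b$ and $V(b)$.
This proves the first two formulas and the inequality ``$\ge$'' in the last.

For $x\in(0,\infty)^d$, we have $\pi(x)\le x$, and $\pi(x)\in Y$ because $w_{ij}\le w_{ih}w_{hj}$ for all $i,h,j$.
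Thus $L_{b,c}(x)/G(x)\le c^\top y/G(y)$ for $y=\pi(x)\in Y$.
In the variables $t_i=\log(y_{i+1}/y_i)$, the ratio $c^\top y/G(y)$ is a non-negative combination of exponentials of linear functions, and hence convex.
Its maximum over the box $\prod_{i<d}[0,\log(b_{i+1}/b_i)]$ is attained at a vertex, and the vertices correspond to the points of $V(b)$.
This proves the last formula.
Finally, $\alpha_j(L_{b,c})=\sum_ic_iw_{ij}$ is largest for $j=1$, where it equals $c^\top b/b_1$.

2) For $t\in[b_1,b_d]$, choose Borel weights $\theta_i(t)\ge0$ with $\sum_i\theta_i(t)=1$ and $\sum_i\theta_i(t)b_i=t$, supported on two consecutive indices.
Each function $t\mapsto1\vee(t/b_j)$ is affine on each interval $[b_i,b_{i+1}]$, so $1\vee(t/b_j)=\sum_i\theta_i(t)w_{ij}$.

For $w\in(0,\infty)^d$, let $t(w)=M_w(b)/\min w\in[b_1,b_d]$.
Since $w_j\ge\min w$ and $w_jb_j\ge M_w(b)$, we obtain
\begin{align*}
w_j\ge(\min w)\left(1\vee\frac{t(w)}{b_j}\right)\text{ for all }j,\quad\text{and thus}\quad M_w\ge(\min w)\sum_{i=1}^d\theta_i(t(w))M_{w^i(b)}.
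\end{align*}
Integrating against the measure $H$ in~\eqref{eq:spectral} gives $\Lambda\ge L_{b,c}$ with $c_i=\int(\min w)\theta_i(t(w))\rd H(w)$.
These weights satisfy $c^\top\one=\int\min w\rd H(w)=\Lambda(\one)$ and $c^\top b=\int M_w(b)\rd H(w)=\Lambda(b)$.
\end{proof}

The second lemma does the same for any finite set of points, at the price of more atoms.

\begin{lemma}[Finite minorants]\label{lem:finite}
Let $X\subset\cB$ be finite and non-empty, and write $\Lambda_h=\sum_{v\in T(X)}h_vM_v$ for $h\in\IR_+^{T(X)}$.
\begin{enumerate}
\item For every $\Lambda\in\cK$ there is $h$ such that $\Lambda_h\le\Lambda$, with equality on $X$.
\item $\lambda^\ast(\Lambda_h)=\max_{y\in T(T(X))}\Lambda_h(y)$ for every $h$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first find Borel functions $\beta_v:(0,\infty)^d\to\IR_+$ such that
\begin{align}\label{eq:decomp}
w\ge\sum_{v\in T(X)}\beta_v(w)v\quad\text{and}\quad M_w(x)=\sum_{v\in T(X)}\beta_v(w)M_v(x),\quad x\in X.
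\end{align}
For a map $f:X\to[d]$, let
\begin{align*}
\Gamma_f=\{w\in\IR_+^d:w_{f(x)}x_{f(x)}\le w_jx_j\text{ for all }x\in X,\ j\in[d]\}.
\end{align*}
These finitely many pointed polyhedral cones cover $\IR_+^d$, and $w\mapsto M_w(x)$ is linear on each of them for $x\in X$.

Let $v$ span an extreme ray of $\Gamma_f$.
If $v$ has a zero coordinate, then $M_v\equiv0$.
Otherwise the graph of $v$ is connected.
Indeed, every constraint active at $v$ involves only one component of this graph, so multiplying the coordinates of one component by $1\pm\epsilon$ keeps $v$ in $\Gamma_f$ for small $\epsilon>0$.
If there were a second component, this would contradict extremality.
Hence $v/G(v)\in T(X)$.

By Carath\'eodory's theorem, each $w$ is a non-negative combination of linearly independent extreme rays of some $\Gamma_f$.
Using the first suitable family of rays in a fixed enumeration makes the coefficients Borel functions of $w$.
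Discarding the rays with a zero coordinate gives~\eqref{eq:decomp}.

1) By~\eqref{eq:decomp}, $M_w\ge\sum_v\beta_v(w)M_v$, with equality on $X$.
Take $h_v=\int\beta_v\rd H$, which is finite because $\beta_v(w)\le w_1/v_1$.

2) Apply~\eqref{eq:decomp} with $T(X)$ in place of $X$, and use $M_v(x)=M_x(v)$.
For $x\in\cB$, this gives numbers $\gamma_y\ge0$, $y\in T(T(X))$, with $x\ge\sum_y\gamma_yy$ and $\Lambda_h(x)=\sum_y\gamma_y\Lambda_h(y)$.
Since $\sum_y\gamma_y=\sum_y\gamma_yG(y)\le G(x)=1$, the claim follows.
\end{proof}

The third construction moves a maximizer continuously and raises $\lbar$, while $\lambda$ and $\lambda^\ast$ stay fixed.

\begin{lemma}[A family with prescribed TDC, MTCM and maximizer]\label{lem:family}
Let $(l,m,s)$ be admissible and $k\in[d]$.
There are functions $E_{b,N}\in\cK$, for $b\in D_k$ and $N\ge1$, with the following properties.
\begin{enumerate}
\item $E_{b,N}(\one)=l$, $E_{b,N}(b)=m$ and $E_{b,N}\le mG$.
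\item $\lbar(E_{b,1})\le s$, $\alpha_k(E_{b,N})=l$, and $\alpha_j(E_{b,N})\ge lN^{1/d}$ for $j\ne k$.
\item $E_{b,N}(x)$ and $\alpha_j(E_{b,N})$ are continuous in $b$ for all $x$, $j$ and $N$.
\end{enumerate}
\end{lemma}

\begin{proof}
The set $\cB$ is a group under coordinatewise multiplication.
Its Haar measure $H_0$ is Lebesgue measure in logarithmic coordinates.
Since $\min w\le\exp\{-\|\log w\|_\infty/(d-1)\}$ on $\cB$, we may normalize $H_0$ by $\int\min w\rd H_0(w)=1$.
By invariance, $\int M_w(y)\rd H_0(w)=G(y)$ for all $y\in\IR_+^d$.

Let $(a_{ij})$ be a $d\times d$ matrix with positive entries and rows $a_i$.
For $y_i=M_{a_i}(x)$, we have $M_w(y)=M_{w'}(x)$ with $w_j'=\min_iw_ia_{ij}$.
Integrating against $H_0$ shows that
\begin{align}\label{eq:E}
E=m\prod_{i=1}^dM_{a_i}^{1/d}\in\cK\quad\text{and}\quad\alpha_j(E)=m\prod_{i=1}^da_{ij}^{1/d}.
\end{align}

For $b\in D_k$, let $\sigma=\log(m/l)/\log b_k$ if $m>l$, and $\sigma=0$ if $m=l$.
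Then $\sigma\in[0,1]$ is continuous in $b$, and $b_k^{-\sigma}=l/m$.
The function $\psi(t)=t^\sigma\vee t$ is non-decreasing, and it equals $t^\sigma$ on $(0,1]$ and $t$ on $[1,\infty)$.
Define $E_{b,N}$ by~\eqref{eq:E} with
\begin{align*}
a_{ij}=\begin{cases}N\psi(b_i/b_j),&i=k\text{ and }j\ne k,\\ \psi(b_i/b_j),&\text{otherwise}.\end{cases}
\end{align*}
Part~3) is then clear.

As $a_{ii}=1$ and $a_{ij}b_j\ge b_i$, we have $M_{a_i}(x)\le x_i$ and $M_{a_i}(b)=b_i$.
Hence $E_{b,N}\le mG$ and $E_{b,N}(b)=m$.
As $b_k=\max b$, the smallest entry of row $i$ is $a_{ik}=(b_i/b_k)^\sigma$.
Hence $E_{b,N}(\one)=\alpha_k(E_{b,N})=mb_k^{-\sigma}=l$.
For $N=1$, we have $a_{ij}\le b_i/\min b$, so $\alpha_j(E_{b,1})\le m/\min b\le s$.
Finally, for $j\ne k$,
\begin{align*}
\alpha_j(E_{b,N})=N^{1/d}\alpha_j(E_{b,1})\ge N^{1/d}E_{b,1}(\one)=lN^{1/d}.\tag*{\qedhere}
\end{align*}
\end{proof}

\section{Proofs}\label{sec:proofs}

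\subsection{Proof of Proposition~\ref{prop:basic}}

\noindent1) The first sentence holds for each $M_w$ and is preserved by integration.
We have $\Lambda(x)\le\alpha_j(\Lambda)x_j$, and by monotone convergence $\Lambda(x)\to\alpha_j(\Lambda)$ when $x_j=1$ and the other coordinates tend to infinity.
This gives the formula for $\alpha_j$.
Every $\lambda_\mu(\Lambda)$ is at most $\sup_{b\in\cB}\Lambda(b)/\min b=\max_j\alpha_j(\Lambda)$, and Dirac measures approach this value.

\smallskip\noindent2) A limit~\eqref{eq:tailcopula} is positively homogeneous.
Like $C$, it is grounded, $d$-increasing, $1$-Lipschitz and bounded by $M_{\one}$.
Hence $\Lambda(x)=\nu(\prod_j(0,x_j])$ for a measure $\nu$ on $(0,\infty)^d$ with $\nu(t\,\cdot)=t\nu(\cdot)$ for $t>0$.
Such a measure is the image of $\mathrm dt\otimes\nu_0(\mathrm d\theta)$ under $(t,\theta)\mapsto t\theta$, where $\nu_0$ is a finite measure on $\{\theta\in(0,\infty)^d:\max\theta=1\}$.
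Therefore $\Lambda(x)=\int\min_j(x_j/\theta_j)\rd\nu_0(\theta)$.
This is~\eqref{eq:spectral} with $w_j=1/\theta_j$, and $\Lambda\le M_{\one}$ gives $\int w_j\rd H\le1$ by monotone convergence.

Conversely, let $\Lambda\in\cK$ with all $\alpha_j(\Lambda)\le1$. Then
\begin{align*}
x\mapsto\int\max_jw_jx_j\rd H(w)+\sum_{j=1}^d(1-\alpha_j(\Lambda))x_j
\end{align*}
is the stable tail dependence function of an extreme value copula; see \citet{GS10}.
By inclusion--exclusion, the survival copula of this copula has tail copula $\Lambda$.

A maximizer exists because $\Lambda$ is continuous, $\Lambda(b)\le\min b$, and $\{b\in\cB:\min b\ge\epsilon\}$ is compact for $\epsilon>0$.

\smallskip\noindent3) The function $t\mapsto1-\Lambda(t,1-t)$ is convex and lies between $t\vee(1-t)$ and $1$, so it is a Pickands dependence function.
Thus $u+v-\Lambda(u,v)$ is a stable tail dependence function \citep{GS10}, and we conclude as in Part~2).\qed

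\subsection{Proof of Theorem~\ref{thm:main}}

\noindent\emph{Step 1: necessary conditions.}
Let $\Lambda\in\cL$ have $(\lambda,\lambda^\ast,\lbar)=(l,m,s)$ and a maximizer $b$.
Then $l\le m$ and $s\le1$, and Proposition~\ref{prop:basic} gives
\begin{align*}
m=\Lambda(b)\le s\min b\le s\quad\text{and}\quad m=\Lambda(b)\le l\max b.
\end{align*}
If $l=0$, then $m=0$ and $\Lambda\equiv0$.
Otherwise $1=\prod_jb_j\ge(m/l)(m/s)^{d-1}$, so the triple is admissible, and $b\in D_k$ for some $k$.
In particular, $\cF=\bigcup_k\cF_k$.

\smallskip\noindent\emph{Step 2: paths in a relaxed class.}
Fix an admissible triple and $k\in[d]$.
The set $D_k$ contains the point with $b_k=(s/m)^{d-1}$ and $b_j=m/s$ for $j\ne k$, and it is convex in logarithmic coordinates.
For $b\in D_k$, let
\begin{align*}
\cR(b)=\{\Lambda\in\cK:\Lambda(\one)=l,\ \Lambda(b)=m,\ \Lambda\le mG,\ \lbar(\Lambda)\le s\},\qquad\cR_k=\bigcup_{b\in D_k}\cR(b).
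\end{align*}
Then $\cF_k\subseteq\cR_k\subseteq\cL$, and $\cR(b)$ is a convex set that contains $E_{b,1}$.

Take $b^0,b^1\in D_k$, $\Lambda_0\in\cR(b^0)$ and $\Lambda_1\in\cR(b^1)$.
Join $\Lambda_0$ to $E_{b^0,1}$ by a segment, follow $E_{b,1}$ as $b$ runs along the logarithmic segment from $b^0$ to $b^1$, and join $E_{b^1,1}$ to $\Lambda_1$ by a segment.
This gives points $b^t\in D_k$ and functions $\Lambda_t\in\cR(b^t)$, $t\in[0,1]$, such that $b^t$, $\Lambda_t(x)$ and $\alpha_j(\Lambda_t)$ are continuous in $t$ for all $x$ and $j$.

\smallskip\noindent\emph{Step 3: moving the path into $\cF_k$.}
Let $N$ satisfy $lN^{1/d}>1$, write $E_t=E_{b^t,N}$, and define
\begin{align*}
\eta_t=\min_{j\ne k}\frac{s-\alpha_j(\Lambda_t)}{\alpha_j(E_t)-\alpha_j(\Lambda_t)},\qquad\tilde\Lambda_t=(1-\eta_t)\Lambda_t+\eta_tE_t.
\end{align*}
By Lemma~\ref{lem:family}, the denominators are positive, $\eta_t$ is continuous in $t$, and $0\le\eta_t\le s/(lN^{1/d})<1$.
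By the choice of $\eta_t$, we have $\max_{j\ne k}\alpha_j(\tilde\Lambda_t)=s$.
Also $\alpha_k(\tilde\Lambda_t)\le s$, because $\alpha_k(E_t)=l$.
Hence $\lbar(\tilde\Lambda_t)=s$ and $\tilde\Lambda_t\in\cL$.
Moreover, $\tilde\Lambda_t(\one)=l$, $\tilde\Lambda_t(b^t)=m$ and $\tilde\Lambda_t\le mG$.
Thus $\tilde\Lambda_t\in\cF_k$, with maximizer $b^t$.
Since $b^0\in D_k$ was arbitrary, this and Step~1 prove Parts~1) and~2).

By dominated convergence, $t\mapsto\lambda_\mu(\tilde\Lambda_t)$ is continuous.
Since $|\tilde\Lambda_t-\Lambda_t|\le\eta_t$ on $\cB$, its values at $0$ and $1$ tend to $\lambda_\mu(\Lambda_0)$ and $\lambda_\mu(\Lambda_1)$ as $N\to\infty$.
Therefore $J_k$ contains every number strictly between any two elements of $\lambda_\mu(\cR_k)$, and its closure contains $\lambda_\mu(\cR_k)$.
As $J_k\subseteq\lambda_\mu(\cR_k)$, it follows that $J_k$ is an interval and that
\begin{align}\label{eq:relaxed}
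\inf J_k=\inf_{b\in D_k}\ \inf_{\Lambda\in\cR(b)}\lambda_\mu(\Lambda),\qquad
\sup J_k=\sup_{b\in D_k}\ \sup_{\Lambda\in\cR(b)}\lambda_\mu(\Lambda).
\end{align}

\smallskip\noindent\emph{Step 4: the lower endpoint.}
Let $b\in D_k$.
If $c\in P(b)$, then $L_{b,c}\in\cR(b)$ by Lemma~\ref{lem:two}~1), since $m/\min b\le s$.
If $\Lambda\in\cR(b)$, then Lemma~\ref{lem:two}~2) gives $L_{b,c}\le\Lambda\le mG$ with the values $l$ at $\one$ and $m$ at $b$, so $c\in P(b)$.
Hence the infimum of $\lambda_\mu$ on $\cR(b)$ is the minimum of $\lambda_\mu(L_{b,c})=\sum_ic_ig_\mu(w^i(b))$ over the non-empty polytope $P(b)$.
With~\eqref{eq:relaxed}, this proves Part~3).

\smallskip\noindent\emph{Step 5: the upper endpoint.}
Let $\mu$ have finite support, $b\in D_k$ and $X=\supp\mu\cup\{\one,b\}$.
By Lemma~\ref{lem:finite}~2), $h\in Q(b)$ if and only if $\Lambda_h\in\cR(b)$.
For $\Lambda\in\cR(b)$, the minorant $\Lambda_h$ of Lemma~\ref{lem:finite}~1) agrees with $\Lambda$ on $X$.
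It therefore lies in $\cR(b)$ and has the same $\mu$-ATCM as $\Lambda$.
With~\eqref{eq:relaxed}, this proves~\eqref{eq:upper}.

Finally, let $\mu_n\to\mu$ weakly.
On a separable metric space, weak convergence implies that integrals converge uniformly over all $1$-Lipschitz functions bounded by $1$ \citep[Theorem~11.3.3]{D02}.
The restrictions to $\cB$ of all tail copulas, including $M_{\one}$, are such functions.
Hence $\lambda_{\mu_n}\to\lambda_\mu$ uniformly on $\cL$, and the suprema over $\cF_k$ converge.\qed

\subsection{Proof of Proposition~\ref{prop:hard}}

We reduce from the NP-complete vertex cover problem \citep{K72}: given a graph on $[d]$, $d\ge3$, with $n\ge1$ edges, and an integer $1\le\tau<d$, decide whether some set of $\tau$ vertices meets every edge.

Let $\epsilon=1/(2n)$ and $m=\epsilon^\tau$.
For an edge $e$, define $b^e\in\cB$ by $b^e_j=m^{d-2}$ if $j\in e$ and $b^e_j=m^{-2}$ otherwise, and let $\mu$ be uniform on these points.
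Then
\begin{align}\label{eq:cover}
g_\mu(w)=\frac1n\sum_e\min_{j\in e}w_j,\quad w\in[m^d,1]^d.
\end{align}
Take $(l,m,s,z)=(\epsilon^d,\epsilon^\tau,1,\epsilon^d)$.
All these data can be computed in polynomial time.

If $S$ is a cover of size $\tau$, let $w_j=\epsilon^d$ for $j\in S$ and $w_j=1$ otherwise.
Then $M_w\in\cL$ has $\lambda=\min w=l$, $\lambda^\ast=G(w)=m$, $\lbar=\max w=s$ and, by~\eqref{eq:cover}, $\lambda_\mu=z$.

Conversely, suppose only that $\Lambda\in\cL$ has $\lambda^\ast=m$ and $\lambda_\mu=z$.
Let $b$ be a maximizer and $w_j=m/b_j$.
Then $w\le\one$ and $\prod_jw_j=m^d$, so $w\in[m^d,1]^d$.
Monotonicity and homogeneity give $\Lambda\ge M_w$, so $g_\mu(w)\le\epsilon^d$.
By~\eqref{eq:cover}, $S=\{j:w_j\le n\epsilon^d\}$ is a cover.
Moreover, $\epsilon^{d\tau}=\prod_jw_j\le n^d\epsilon^{d|S|}$, that is, $1\le n\epsilon^{|S|-\tau}$.
As $n\epsilon<1$, this forces $|S|\le\tau$.\qed

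\subsection{Proof of Theorem~\ref{thm:biv}}

Every minimum of linear functions and $m\sqrt{uv}$ used below is concave, positively homogeneous and between $0$ and $M_{\one}$, so it lies in $\cL$ by Proposition~\ref{prop:basic}~3).
Recall that $\alpha_1(\Lambda)=\lim_{t\to\infty}\Lambda(1,t)$ and $\alpha_2(\Lambda)=\lim_{t\to\infty}\Lambda(t,1)$.

\smallskip\noindent1) Put $f_q(t)=l\{(1-q)t+q/t\}$.
Rearranging shows that $f_q(m/s)\ge m$ if and only if $q\ge\rho$.
For $q\in[\rho,1]$, we therefore have $U_q(m/s,s/m)=m$.
Also $U_q(1,1)=l$, $U_q\le mG$, $\alpha_2(U_q)\le s$ and, as $q>0$, $\alpha_1(U_q)=s$.
Thus $U_q\in\cF_2$.

It remains to show that each $\Lambda\in\cF_2$ is bounded by some $U_q$ with $q\in[\rho,1]$.
If $m=l$, take $q=1/2$; this works because $\sqrt{uv}\le(u+v)/2$ and $\rho=l/(s+l)\le1/2$.
Let $m>l$, and let $b\in[m/s,l/m]$ be a maximizer.
Being concave, homogeneous and non-negative, $\Lambda$ has a supporting linear function $l((1-q)u+qv)$ at $(1,1)$ with $q\in[0,1]$, and so $\Lambda\le U_q$.
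The function $f_q$ is convex, $f_q(b)\ge m>f_q(1)$, and $m/s\le b<1$.
Hence $f_q(m/s)\ge m$, that is, $q\ge\rho$.
The maximum over $q$ exists by continuity.

\smallskip\noindent2) For $b\in[m/s,l/m]$, the two equations defining $P(b)$ have the unique solution $c=(c_1,c_2)$, and
\begin{align*}
L_{b,c}(u,v)=c_1\min(u,v)+c_2\min(u/b^2,v)=L_b(u,v).
\end{align*}
This function equals $mu/b$ for $u\le b^2v$, $c_1u+c_2v$ for $b^2v\le u\le v$, and $lv$ for $u\ge v$.
The formula for $\inf J_2$ follows from~\eqref{eq:lower} and continuity in $b$.
Note that $L_b\in\cR(b)$, that $c_2>0$, and that $c_1>0$ if $b<l/m$.

Suppose that $\Lambda\in\cF_2$ attains the infimum, and let $b\in D_2$ be a maximizer of $\Lambda$.
By Lemma~\ref{lem:two}, $\Lambda\ge L_b$.
Hence $b$ is minimizing and $\Lambda=L_b$ holds $\mu$-almost everywhere.
We use that a concave non-decreasing function which takes the same value at two points is constant from the smaller one onwards.

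If $\alpha_1(\Lambda)=s$ and (ii) fails, then $\Lambda(1,t)=m/b=\Lambda(1,b^{-2})$ for some $t>b^{-2}$.
Hence $s=m/b$, which is (i).
Otherwise, if $\alpha_1(\Lambda)<s$, then $\alpha_2(\Lambda)=s>l$, so $\Lambda(t,1)=l$ holds only for $t=1$.
Since $\Lambda(b^2,1)=mb$ and $L_b(t,1)=l$ for $t>1$, this gives (iii).

Conversely, let $b$ be minimizing.
Under (i), $L_b\in\cF_2$.
Under (ii) or (iii), take, respectively,
\begin{align*}
\Lambda(u,v)=\min\{su,\ m\sqrt{uv},\ c_1u+c_2v,\ lv\}\quad\text{or}\quad
\Lambda(u,v)=\min\{mu/b,\ m\sqrt{uv},\ c_1u+c_2v,\ sv\}.
\end{align*}
Since $L_b\le\min(sM_{\one},mG)$, the first function agrees with $L_b$ for $u\ge b^2v$, and it has $\alpha_1=s\ge\alpha_2$.
The second agrees with $L_b$ for $u\le v$, and it has $\alpha_2=s\ge\alpha_1$.
In both cases $\Lambda\in\cF_2$ and $\lambda_\mu(\Lambda)=\lambda_\mu(L_b)$.

\smallskip\noindent3) Here $1\in D_2$ is a maximizer of every $\Lambda\in\cF$, so $\cF_2=\cF$.
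We have $\lambda_\mu\ge l$ on $\cF$, and taking $b=1$ in~\eqref{eq:lower} shows that $\inf J_2=l$.
If $\lambda_\mu(\Lambda)=l$ and $\mu$ charges both $(0,1)$ and $(1,\infty)$, then $\Lambda(1,t)=\Lambda(t',1)=l$ for some $t,t'>1$, and so $\lbar(\Lambda)=l<s$.
If $\mu((0,1))=0$, then $\min\{su,l\sqrt{uv},lv\}$ lies in $\cF$ and has $\lambda_\mu=l$.
The remaining case is symmetric.\qed

\subsection{Proof of Theorem~\ref{thm:tdc}}

For a non-negative matrix $A$, write $\Lambda_A=\sum_iM_{a_i}$.
Let $\Lambda\in\cL$ satisfy $\lambda(\Lambda)=l$ and $\lbar(\Lambda)\le s$.
Let $S_i$ be the set of $w$ whose first minimal coordinate is the $i$th, and put $a_i=\int_{S_i}w\rd H(w)$.
The matrix with these rows has trace $l$, column sums $\alpha_j(\Lambda)$ and $a_{ii}\le a_{ij}$.
Since the integral of a minimum is at most the minimum of the integrals,
\begin{align}\label{eq:majorant}
\Lambda\le\Lambda_A\quad\text{for some }A\in\cA(l,s).
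\end{align}

\smallskip\noindent1) By~\eqref{eq:majorant} and $\Lambda\ge lM_{\one}$, the range is contained in $[l,\Phi_\mu(l,s)]$.
Take a matrix $A$ that attains $\Phi_\mu(l,s)$.
Rows with $a_{ii}=0$ contribute nothing to $\Lambda_A$, so replace them by zero.
Choose one of the remaining rows, say row $i$, and an index $j\ne i$, and increase $a_{ij}$ until column $j$ sums to $s$.
The matrix stays optimal, and $\Lambda_A$ now lies in the convex set
\begin{align*}
\{\Lambda\in\cL:\lambda(\Lambda)=l,\ \alpha_j(\Lambda)=s,\ \lbar(\Lambda)\le s\}.
\end{align*}
With $e_j$ the $j$th unit vector and $0<\epsilon\le l$, this set also contains
\begin{align*}
Z_{j,\epsilon}=(l-\epsilon)M_{\one}+M_{\epsilon\one+(s-l)e_j}.
\end{align*}
By dominated convergence, $\lambda_\mu(Z_{j,\epsilon})\to l$ as $\epsilon\downarrow0$.
Hence the range contains $(l,\Phi_\mu(l,s)]$.

If $s=l$, or if $\mu(\{b:b_j<\min_{i\ne j}b_i\})=0$ for some $j$, then $\lambda_\mu(Z_{j,\epsilon})=l$ for that $j$.
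Conversely, suppose that $\lambda(\Lambda)=\lambda_\mu(\Lambda)=l$ and that all these $d$ sets have positive measure.
For each $j$, there is then a point $b$ with unique smallest coordinate $b_j$ and $\Lambda(b)=lb_j$.
Thus the inequality $M_w(b)\ge b_j\min w$ is an equality for $H$-almost all $w$, which forces $w_j=\min w$.
Hence $\alpha_j(\Lambda)=l$ for all $j$, and $\lbar(\Lambda)=l$.

The last statement follows because $\{\Lambda\in\cL:\lambda=l\}$ is convex, contains $lM_{\one}$, and satisfies~\eqref{eq:majorant} with $s=1$.

\smallskip\noindent2) Since $M_{a_i}(b)\le a_{ii}b_i$, we have $\Phi_\mu(l,1)\le a^\ast(\mu)l$.
For the converse, let $w_j=\epsilon\le1$ and $w_i=1$ for $i\ne j$.
By monotone convergence,
\begin{align*}
\frac{\lambda_\mu(M_w)}{\lambda(M_w)}=\frac{\int\min(b_j,\ \min_{i\ne j}b_i/\epsilon)\rd\mu(b)}{\int\min b\rd\mu(b)}\longrightarrow\frac{\int b_j\rd\mu(b)}{\int\min b\rd\mu(b)}\quad\text{as }\epsilon\downarrow0.
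\end{align*}

\smallskip\noindent3) Let $A^\circ$ have diagonal entries $l/d$ and off-diagonal entries $r/d$.
Since $r\ge l$, we have $A^\circ\in\cA(l,s)$ and $\Lambda_{A^\circ}=\Lambda^\circ$.
This is an exchangeable tail copula with $\lambda=l$ and $\lbar=s$.

Permuting the rows and columns of $A\in\cA(l,s)$ simultaneously permutes the arguments of $\Lambda_A$.
The average of the permuted matrices has diagonal entries $l/d$ and off-diagonal entries at most $(ds-l)/\{d(d-1)\}=r/d$.
Since $A\mapsto\Lambda_A(x)$ is concave and non-decreasing, the average of $\Lambda_A$ over all permutations of its arguments is at most $\Lambda^\circ$.
By~\eqref{eq:majorant}, every exchangeable $\Lambda\in\cL$ with $\lambda=l$ and $\lbar\le s$ is therefore at most $\Lambda^\circ$.
If $\mu$ is exchangeable, this averaging leaves $\lambda_\mu$ unchanged, so $\Phi_\mu(l,s)=\lambda_\mu(\Lambda^\circ)=g_\mu(l,r,\dots,r)$.

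To compute $\lambda^\ast(\Lambda^\circ)=\sup_x\Lambda^\circ(x)/G(x)$, we may assume that $x_1=\min x=1$.
Truncating the coordinates at $r/l$ leaves $\Lambda^\circ(x)$ unchanged and does not increase $G(x)$.
On $\{1\}\times[1,r/l]^{d-1}$, the ratio equals $l\sum_ix_i/\{dG(x)\}$, which is convex in $\log x$.
Its maximum is attained at a vertex, and a vertex with $i$ coordinates equal to $r/l$ gives the $i$th term of the stated formula.\qed

\end{document}
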